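# Global Convergence of Variational Monte Carlo for Interacting Spin Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Monte Carlo (VMC) searches for a quantum ground state by stochastic gradient descent on the energy of a trial wave function. Its known guarantees concern stationary points or model problems. We prove that projected VMC with Jastrow wave functions, two samples per step and a constant step size reaches the ground-state energy of two classes of interacting spin systems. For weakly coupled real Hamiltonians of bounded degree, with couplings of any sign, error $\epsilon$ on $n$ spins takes time $\mathrm{poly}(n/\epsilon)$. If the ground state lies in a finite-range ansatz, $O(n\log(n/\epsilon))$ samples suffice. For ferromagnetic transverse-field Ising models, an annealed version succeeds at every coupling with a finite correlation length. The proofs adapt a variance-reduction mechanism recently identified in actor–critic methods.

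## 1. Introduction

VMC is a standard method for computing ground states of many-body systems (Becca & Sorella, 2017), and it is how neural quantum states are trained (Carleo & Troyer, 2017). It samples configurations from a parametrized wave function, evaluates their *local energies*, and takes a stochastic gradient step. Much of its accuracy is attributed to the *zero-variance principle*. An eigenstate has constant local energy, so subtracting the batch mean removes all gradient noise there.

The energy is not convex in the parameters, and training can stall (Bukov et al., 2021). Two kinds of guarantee should therefore be kept apart:

- a *stationarity guarantee* says that VMC finds a point with a small gradient;
- a *ground-state guarantee* says that it finds a state of nearly minimal energy, at a cost polynomial in the number of particles.

Guarantees of the first kind are known (Abrahamsen et al., 2024; Li et al., 2023). As far as we know, whether VMC has a guarantee of the second kind is open even for the transverse-field Ising chain, its most common benchmark.

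**Table 1.** Guarantees for VMC. The first three rows show only the dependence on $\epsilon$.

| Work | Setting | Output | Steps |
|---|---|---|---|
| Abrahamsen et al. (2024) | moment bounds | stationary point | $O(\epsilon^{-4})$ |
| Li et al. (2023) | tail and mixing bounds | second-order stationary or low-variance point | $\tilde O(\epsilon^{-11/2})$ |
| Goldshlager et al. (2026) | quadratic model, volume sampling | minimizer of the model | $O(\log(1/\epsilon))$ |
| Corollary 2 | weak coupling, bounded degree | energy error $\epsilon$ | $\mathrm{poly}(n/\epsilon)$ |
| Corollary 2 | weak coupling, exact finite-range ansatz | energy error $\epsilon$ | $O(n\log(n/\epsilon))$ |
| Theorem 4 | Ising ferromagnet in dimension $D$, finite correlation length | energy error $\epsilon$ | $n^2e^{O(\log^D(2n/\epsilon))}$ |

We prove ground-state guarantees by using an idea from reinforcement learning. Labbi et al. (2026) showed that entropy-regularized actor–critic with an exact critic converges linearly from one sample per step. In their argument, the baseline makes the noise vanish at the optimum. A floor $\pi_{\min}$ on the probabilities then bounds the variance by the squared gradient. Finally, a projection maintains the floor, and with it a uniform Łojasiewicz inequality.

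An exact critic is an idealization in reinforcement learning, but VMC has one in the local energy. Two obstacles prevent a direct transfer. Every distribution on $n$ spins has $\pi_{\min}\le2^{-n}$, and the tabular Łojasiewicz inequality needs one parameter per configuration. Our contributions address both:

- We replace $\pi_{\min}$ by a floor on single-spin *conditional* probabilities. We prove a variance bound and a gradient inequality on a basin whose radius, measured per site, depends neither on $n$ nor on the ansatz. This gives linear convergence, down to the approximation error, for stochastic gradient descent and for stochastic reconfiguration.
- For every weakly coupled real Hamiltonian, we show that the basin contains the trivial initialization.
- For ferromagnetic transverse-field Ising models, we show that annealing stays in the basin whenever the correlation length is finite. No small parameter is needed.

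Section 2 reviews earlier work and Section 3 gives the setting. Section 4 studies VMC inside the basin, and Section 5 proves the global results. Full proofs are in the appendices.

## 2. Related Works

**Convergence analysis of VMC.** Besides the works in Table 1, Webber & Lindsey (2022) formalize the vanishing of the variance near an eigenstate. Grohs & Nobile (2026) study heavy tails of VMC estimators, and Wang & Liu (2026) study momentum in stochastic reconfiguration. Hibat-Allah et al. (2021) and, for quantum circuits, Žunkovič et al. (2026) prove that annealed variational methods track a ground state. Both assume properties of the variational family or of its landscape. Our global theorems assume only properties of the physical system.

**Baselines and vanishing noise.** The analogy between VMC and policy gradient is known (Li et al., 2023; Duque et al., 2026). Our plan of proof comes from Labbi et al. (2026). Noise bounded by the gradient is the strong growth condition (Vaswani et al., 2019), and Kim et al. (2024) use a similar mechanism in variational inference. Our gradient inequality is a form of the weak quasi-convexity of Hardt et al. (2018). The work lies in proving such conditions uniformly in the system size.

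**Other algorithms for spin systems.** Ground-state energies can be approximated in polynomial time by series expansion at weak coupling (Bravyi et al., 2008), and by path-integral sampling for Ising ferromagnets (Bravyi, 2015). Our claim is that VMC also succeeds, not that it is faster. We use the expansion of Kirkwood & Thomas (1983), in the fixed-point form of Datta & Kennedy (2002). We also use the correlation inequality of Ding et al. (2023), which Bauerschmidt & Dagallier (2024) applied to classical Glauber dynamics.

## 3. Background

**Spin Hamiltonians.** Wave functions are real functions on $\{\pm1\}^n$. Let $\chi_S(x)=\prod_{i\in S}x_i$, and let $x^A$ be $x$ with the spins in $A$ flipped. Pauli strings act by $(Z_UX_A\psi)(x)=\chi_U(x)\psi(x^A)$. We consider
$$H=-\sum_iX_i+W,\qquad W=\sum_{\alpha\in W}c_\alpha Z_{U_\alpha}X_{A_\alpha}.$$
Here $c_\alpha\in\mathbb R$, each $|U_\alpha\cap A_\alpha|$ is even, and each support $Q_\alpha=U_\alpha\cup A_\alpha$ has between $1$ and $q$ sites. Up to a constant, every real symmetric $q$-local Hamiltonian has this form. The *coupling* is
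$$J=\max_i\sum_{\alpha\in W:\,i\in Q_\alpha}|c_\alpha|,$$
and $E_0$ is the smallest eigenvalue of $H$. Unless marked $\alpha\in W$, sums over $\alpha$ also include the $n$ field terms $-X_i$.

**Jastrow wave functions.** The wave function $e^f$ has Born distribution $p_f\propto e^{2f}$ and local energy $\mathsf L_f=e^{-f}He^f$. An *ansatz* is a family $\mathcal S$ of $d$ nonempty sets of sites. Each set has at most $k$ sites, and each site lies in at most $b$ sets. Put $\phi=(\chi_S)_{S\in\mathcal S}$ and $f_\theta=\langle\theta,\phi\rangle$, and abbreviate subscripts $f_\theta$ to $\theta$. The energy and its gradient are
$$E(\theta)=\mathbb E_\theta[\mathsf L_\theta],\qquad\nabla E(\theta)=2\,\mathrm{Cov}_\theta(\phi,\mathsf L_\theta).$$

**Local norms.** For $h=\sum_S\hat h_S\chi_S$, define $\partial_Sh=\sum_{T\supseteq S}\hat h_T\chi_{T\setminus S}$ and $\Delta_Ah(x)=h(x^A)-h(x)$. Thus $|\Delta_ih|=2|\partial_ih|$. We write $\Delta_\alpha=\Delta_{A_\alpha}$ and set
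$$M_{ij}(h)=\|\partial_{\{i,j\}}h\|_\infty,\qquad\mu_i(h)=\sum_jM_{ij}(h),\qquad\|h\|_*=\max_i\mu_i(h).$$
The sum includes $M_{ii}(h)=\|\partial_ih\|_\infty$. If $\|f\|_*\le B$, then
$$e^{-4B}\le p_f(x^i)/p_f(x)\le e^{4B}\qquad\text{for all }x,i.\tag{1}$$
This is our probability floor. With the possibly negative rates $\gamma_\alpha=-c_\alpha\chi_{U_\alpha}e^{\Delta_\alpha f}$, define
$$\mathcal D_f(h)=\sum_i\mathbb E_f[(\partial_ih)^2],\qquad\mathcal E_f(h,h')=\tfrac12\sum_\alpha\mathbb E_f[\gamma_\alpha\,\Delta_\alpha h\,\Delta_\alpha h'].$$

**Algorithm 1 (projected VMC).** The inputs are a compact convex set $\Theta$, a point $\theta_0\in\Theta$, a step size $\eta$ and a batch size $m\ge2$. For $t=0,1,\dots$:

1. Draw $x_1,\dots,x_m$ independently from $p_{\theta_t}$, and let $\bar{\mathsf L}$ be their mean local energy.
2. Compute $g_t=\frac2{m-1}\sum_l(\mathsf L_{\theta_t}(x_l)-\bar{\mathsf L})\phi(x_l)$.
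3. Set $\theta_{t+1}=\arg\min_{\vartheta\in\Theta}\ \langle g_t,\vartheta-\theta_t\rangle+\frac1{2\eta}(\vartheta-\theta_t)^\top P_t(\vartheta-\theta_t)$.

Stochastic gradient descent (SGD) takes $P_t=I$. Stochastic reconfiguration (Sorella, 1998) with shift $\lambda>0$ takes $P_t=I+\hat\Sigma_t/\lambda$, where $\hat\Sigma_t$ is the empirical covariance of $\phi$ on the batch.

## 4. Analysis of VMC: Inside the Basin

In this section $c$, $C$ and the constants in $\lesssim$ depend only on $q$ and on the number $B\ge1$ below. The radius $a_0=a_0(q,B)\le1$ is fixed in the proof of Lemma 3.

**Assumption A.** *We have $J\le B$, and $H$ has a ground state $e^{f^\star}$. For every $\theta\in\Theta$:*

- *(a) $\|f_\theta\|_*\le B$;*
- *(b) $\mathrm{Var}_\theta(h)\le B\,\mathcal D_\theta(h)$ and $\mathcal D_\theta(h)\le B\,\mathcal E_\theta(h,h)$ for all $h$;*
- *(c) $\|f_\theta-f^\star\|_*\le a_0$.*

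Section 5 verifies this assumption. Condition (c) is a per-site condition, so it allows an exponentially small overlap with the ground state. Define the approximation error
$$\delta=\min_{\theta\in\Theta}\sum_i\mu_i(f_\theta-f^\star)^2,$$
and let $\theta^\circ$ be a minimizer. We write $v=f_\theta-f_{\theta^\circ}$, $\kappa=b(ke^{4B})^k$ and $\sigma=\min(n,\kappa^2)$.

**Controlling the variance.** The floor first lets us recover the parameters from $\mathcal D_\theta$.

**Lemma 1.** *Assume A. For all $\theta\in\Theta$, we have $\|\theta-\theta^\circ\|^2\le\sum_i\mu_i(v)^2\le\kappa^2\mathcal D_\theta(v)$.*

The same quantity controls the energy error and the gradient noise.

**Lemma 2.** *Assume A. At every $\theta\in\Theta$, the estimator $g$ is unbiased, and*
$$E(\theta)-E_0\lesssim\mathcal D_\theta(v)+\delta,\qquad\mathbb E\|g\|^2+m\,\mathbb E\|g-\nabla E(\theta)\|^2\lesssim d\sigma\,(\mathcal D_\theta(v)+\delta).$$

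**Controlling the landscape.** The next lemma is the main step. Its constants do not depend on the ansatz, so the ansatz can grow with the target accuracy.

**Lemma 3.** *Assume A. For all $\theta\in\Theta$, we have $\langle\nabla E(\theta),\theta-\theta^\circ\rangle\ge\mathcal D_\theta(v)/B-C\delta$.*

*Proof sketch.* Let $u=f_\theta-f^\star$. Split $\mathsf L_\theta-E_0$ into a term linear in $u$ and a remainder $R$. The covariance of the linear term with $v$ is $\mathcal E_\theta(v,u)$. The remainder can be of order $n$, but the baseline removes its mean, so only its fluctuations matter. We show that $\mathcal D_\theta(R)\lesssim\|u\|_*^2\,\mathcal D_\theta(u)$ and apply (b). See Appendix A. ∎

When $\delta=0$, the three lemmas give $\mathbb E\|g\|^2\lesssim d\sigma\kappa^2\|\nabla E(\theta)\|^2$. This is strong variance reduction in the sense of Labbi et al. (2026), with $d\sigma\kappa^2$ in place of $1/\pi_{\min}\ge2^n$.

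**Convergence of VMC.** Combining the lemmas gives the following rate.

**Theorem 1.** *Assume A. Run SGD with $m=2$ and $\eta=c/(d\sigma)$, and let $\tau$ be uniform on $\{T,\dots,2T-1\}$. Then*
$$\mathbb E[E(\theta_\tau)]-E_0\lesssim\delta+\frac{nd\sigma}{T}\exp\Big(-\frac{cT}{Bd\sigma\kappa^2}\Big).$$

**Corollary 1 (sample complexity).** *For $0<\epsilon\le n/2$, expected error $C\delta+\epsilon$ is reached with*
$$T\lesssim\min\{dn^2/\epsilon,\ d\kappa^4\log(n/\epsilon)\}.$$

The first bound is polynomial for every ansatz of polynomial size. The second is $O(n\log(n/\epsilon))$ when $k$ and $b$ are bounded. Because the noise shrinks with the error, we can also allow preconditioners that are correlated with the gradient.

**Theorem 2.** *Assume A. Let $P_t$ be any symmetric matrix, possibly depending on the batch, with $I\preceq P_t\preceq\omega I$. If $\eta=c/(nd)$ and $m\ge C\omega d\sigma\kappa^2$, then*
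$$\mathbb E[E(\theta_T)]-E_0\lesssim\delta+n\exp\big(-c\eta T/(\omega\kappa^2)\big).$$

This covers stochastic reconfiguration with $\omega=1+d/\lambda$. The batch size does not depend on the accuracy.

**Remark 1 (running time).** By (1) and (b), Glauber dynamics for $p_\theta$ has relaxation time $O(n)$, and $\min_xp_\theta(x)\ge e^{-O(n)}$. Hence $O(n^2+n\log(1/\zeta))$ updates give a sample within total variation $\zeta$. Using such samples changes the law of a run by at most $\zeta$ times the number of samples. Energies are $O(n)$, so an inverse-polynomial $\zeta$ suffices. For the sets $\Theta$ used below, step 3 is a convex quadratic program. Our time bounds include sampling and projection, and neglect rounding.

## 5. Analysis of VMC: Global Convergence

**Weak coupling.** Call a family of supports $Q_\alpha$, $\alpha\in W$, *connected* if its intersection graph is connected. Let $\mathcal S_r$ consist of the nonempty sets covered by a connected family of at most $r$ supports.

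**Theorem 3.** *For every $q$ there is $J_0>0$ with the following property. If $J\le J_0$, then $H$ has a unique ground state and a spectral gap of at least $1/2$. For every ansatz, Assumption A holds with $B=2$ on*
$$\Theta=\Big\{\theta:\ \max_i\sum_{S\ni i}|S|\,|\theta_S|\le2J_0\Big\}.$$
*Moreover, $\delta\le n4^{-r}$ if $\mathcal S\supseteq\mathcal S_r$, and $\delta=0$ if the ansatz represents the ground state exactly.*

The set $\Theta$ is explicit and contains $0$. The couplings may be frustrated, long-range or non-stoquastic. We say that $W$ has *bounded degree* if each site lies in $O(1)$ supports.

**Corollary 2.** *Let $J\le J_0$ and $\epsilon\le1/2$. Run SGD from $\theta_0=0$ with two samples per step.*

1. *If $W$ has bounded degree, the ansatz $\mathcal S_r$ with $r=O(\log(n/\epsilon))$ gives expected energy error $\epsilon$ in time $\mathrm{poly}(n/\epsilon)$.*
2. *For any degree, $r=O(\log(1/\epsilon))$ gives expected error $\epsilon n$ in time $n^{O(\log(1/\epsilon))}$. With bounded degree, this takes $O_\epsilon(n)$ samples.*
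3. *If an ansatz with bounded $k$ and $b$ represents the ground state, it gives expected error $\epsilon$ with $O(n\log(n/\epsilon))$ samples.*

By the gap bound, the infidelity of the output is at most twice its energy error. VMC therefore finds the state as well as the energy.

**Remark 2 (a restriction is necessary).** Take $W=\frac J3\sum_{i\sim j}Z_iZ_j$ on a cubic graph. Then $E_0$ is within $n$ of $\frac J3(\frac{3n}2-2\,\mathrm{MaxCut})$. Max-Cut is APX-hard on cubic graphs (Alimonti & Kann, 2000). So for a large constant $J$, estimating $E_0$ within $n$ is NP-hard, and results at strong coupling need more structure.

**Beyond weak coupling.** On the torus $(\mathbb Z/L)^D$, with $L\ge3$, $n=L^D$ and the sup distance, let
$$H_s=-\sum_iX_i-s\sum_{i\sim j}J_{ij}Z_iZ_j,\qquad0\le J_{ij}\le\bar J,\quad s\in[0,1].$$
We assume only that $H_1$ is paramagnetic, in the sense that its ground state satisfies
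$$G(i,j):=\langle Z_iZ_j\rangle\le\xi\,e^{-\mathrm{dist}(i,j)/\xi}\tag{2}$$
for some known $\xi\ge1$. Both $\bar J$ and $\xi$ may be arbitrarily large.

*Annealed VMC* starts from $\theta=0$ and runs SGD on $H_{1/N},H_{2/N},\dots,H_1$ in turn. Each stage starts from the previous output and projects onto a convex neighborhood of it, specified in Appendix D. The ansatz consists of the nonempty subsets of balls of radius $r$.

**Theorem 4.** *Assume (2). Let $\nu=n$ if the couplings are translation invariant, and $\nu=1$ otherwise. For $0<\epsilon\le\nu$, annealed VMC reaches energy at most $E_0(H_1)+\epsilon$ with probability at least $9/10$, using at most*
$$n^2\exp\big(C\log^D(2n/\epsilon)\big)$$
*samples and time polynomial in this number. The constant $C$ depends only on $D$, $\bar J$ and $\xi$.*

For chains, the cost is $\mathrm{poly}(n/\epsilon)$. For translation-invariant models in any dimension, each fixed accuracy per site takes $O(n^2)$ samples. The proof shows that every trial state with low energy and decaying Jastrow couplings already lies in the basin.

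## 6. Conclusion

The local energy acts as an exact critic. Together with a floor on conditional probabilities, it yields ground-state guarantees for VMC on weakly coupled systems and on Ising ferromagnets with finite correlation length.

The results are limited to real Hamiltonians and Jastrow wave functions, and they use a projection. We have not optimized the constants. For $D\ge2$, Theorem 4 is only quasi-polynomial at fixed total error. Neural networks, fermions and critical points remain open.

## A. Variance and Landscape Bounds

Fix $\theta\in\Theta$ and drop it from the subscripts. Write $f=f_\theta$, $u=f-f^\star$ and $w=f_{\theta^\circ}-f^\star$. Then $u=v+w$ and $\mathcal D(w)\le\delta$. For functions, $\|\cdot\|$ is the $L^2(p)$ norm.

**Proof of Lemma 1.** We recover coefficients from expected derivatives, in the spirit of Klivans & Meka (2017). Let $\beta_S=\mathbb E[\partial_Sv]$. The definition of $\partial_S$ gives
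$$|\hat v_S|\le|\beta_S|+\sum_{T\in\mathcal S,\,T\supsetneq S}|\hat v_T|.$$
Iterating, $|\hat v_S|$ is at most the sum of $|\beta_{S_l}|$ over all chains $S=S_0\subsetneq\dots\subsetneq S_l$ in $\mathcal S$, with $l\ge0$.

A chain with $i\in S_0$ and $S_l=T$ is determined by the index at which each element of $T\setminus\{i\}$ enters. So there are at most $k^{k-1}$ such chains. For $T\ni i$, the value $|\partial_Tv(x)|$ is at most the average of $|\partial_iv(x^A)|$ over $A\subseteq T\setminus\{i\}$. Hence (1) gives $|\beta_T|\le e^{4Bk}\|\partial_iv\|$, and
$$\mu_i(v)\le k\sum_{S\ni i}|\hat v_S|\le k^kb\,e^{4Bk}\|\partial_iv\|=\kappa\|\partial_iv\|.$$
Squaring and summing proves the second inequality. For the first, Parseval's identity under the uniform measure gives $\sum_S\hat v_S^2\le\sum_i\|\partial_iv\|_\infty^2\le\sum_i\mu_i(v)^2$. ∎

**Decomposition of the local energy.** We have $\mathsf L=-\sum_\alpha\gamma_\alpha$ and $E_0=\mathsf L_{f^\star}=-\sum_\alpha\gamma_\alpha e^{-\Delta_\alpha u}$. With $\rho(s)=e^{-s}-1+s$, this gives
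$$\mathsf L-E_0=\sum_\alpha\gamma_\alpha(e^{-\Delta_\alpha u}-1)=-\sum_\alpha\gamma_\alpha\Delta_\alpha u+R,\qquad R=\sum_\alpha\gamma_\alpha\,\rho(\Delta_\alpha u).\tag{3}$$
Since $|U_\alpha\cap A_\alpha|$ is even, $p\gamma_\alpha$ is invariant under flipping $A_\alpha$. Therefore $-\mathbb E[h\gamma_\alpha\Delta_\alpha u]=\frac12\mathbb E[\gamma_\alpha\Delta_\alpha h\,\Delta_\alpha u]$ for every $h$, and
$$E(\theta)-E_0=\mathbb E[R],\qquad\mathrm{Cov}(h,\mathsf L)=\mathcal E(h,u)+\mathrm{Cov}(h,R).\tag{4}$$
These identities do not use (a)–(c).

**Elementary bounds.** Put $K_{j\alpha}(h)=\sum_{i\in A_\alpha}M_{ij}(h)$ and $\tilde K_{j\alpha}=\mathbf 1\{j\in U_\alpha\}+K_{j\alpha}(f)$. Flipping the sites of $A_\alpha$ one at a time and using (1), we get
$$\|\Delta_\alpha h\|\lesssim\sum_{i\in A_\alpha}\|\partial_ih\|,\qquad\|\Delta_\alpha h\|_\infty\lesssim\sum_{i\in A_\alpha}\mu_i(h),\qquad\|\Delta_j\Delta_\alpha h\|_\infty\lesssim K_{j\alpha}(h).$$
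Taking $h=f$ gives $|\gamma_\alpha|\lesssim|c_\alpha|$ and $|\Delta_j\gamma_\alpha|\lesssim|c_\alpha|\tilde K_{j\alpha}$. The terms touching any one site have total weight at most $1+B$, so
$$\sum_\alpha|c_\alpha|\|\Delta_\alpha h\|^2\lesssim\mathcal D(h),\qquad\sum_\alpha|c_\alpha|\|\Delta_\alpha h\|_\infty^2\lesssim\sum_i\mu_i(h)^2,\qquad\sum_\alpha|c_\alpha|K_{j\alpha}(h)\lesssim\mu_j(h).\tag{5}$$

Suppose that a nonnegative array $K$ satisfies $\sum_jK_{j\alpha}\le\lambda$ for all $\alpha$, and $\sum_\alpha|c_\alpha|K_{j\alpha}\le\lambda$ for all $j$. By Cauchy–Schwarz, for any real numbers $y_\alpha$,
$$\sum_j\Big(\sum_\alpha|c_\alpha|K_{j\alpha}y_\alpha\Big)^2\le\lambda\sum_{j,\alpha}|c_\alpha|K_{j\alpha}y_\alpha^2\le\lambda^2\sum_\alpha|c_\alpha|y_\alpha^2.\tag{6}$$
This applies to $K(u)$ with $\lambda\lesssim\|u\|_*$, and to $\tilde K$ with $\lambda\lesssim1$. We also have $|\Delta_\alpha u|\le2q\|u\|_*\le2q$.

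**Proof of Lemma 2.** On $[-2q,2q]$ we have $0\le\rho(s)\lesssim s^2$. So (4) and (5) give $E(\theta)-E_0\lesssim\mathcal D(u)\lesssim\mathcal D(v)+\delta$.

We bound $\mathrm{Var}(\mathsf L)$ in two ways. First, (3) gives $|\mathsf L-E_0|\lesssim\sum_\alpha|c_\alpha||\Delta_\alpha u|$. Since $\sum_\alpha|c_\alpha|\lesssim n$, Cauchy–Schwarz and (5) give $\mathrm{Var}(\mathsf L)\lesssim n\mathcal D(u)$.

Second, applying $\Delta_j$ to (3) gives
$$\|\Delta_j\mathsf L\|_\infty\lesssim\sum_\alpha|c_\alpha|\big(K_{j\alpha}(u)+\tilde K_{j\alpha}\|\Delta_\alpha u\|_\infty\big).$$
By (b), (5), (6) and Lemma 1,
$$\mathrm{Var}(\mathsf L)\le B\,\mathcal D(\mathsf L)\lesssim\sum_i\mu_i(u)^2\lesssim\kappa^2\mathcal D(v)+\delta.$$
Together, the two bounds give $\mathrm{Var}(\mathsf L)\lesssim\sigma(\mathcal D(v)+\delta)$.

Finally, $g$ is the average over pairs $l<l'$ of the kernel $(\mathsf L(x_l)-\mathsf L(x_{l'}))(\phi(x_l)-\phi(x_{l'}))$. This kernel has mean $\nabla E(\theta)$ and second moment at most $8d\,\mathrm{Var}(\mathsf L)$. The variance of a U-statistic of order two is at most $2/m$ times that of its kernel. Both bounds on $g$ follow. ∎

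**Proof of Lemma 3.** Let $s=\Delta_\alpha u(x)$ and $s'=\Delta_\alpha u(x^j)$. Then
$$|\rho(s')-\rho(s)|\lesssim(|s|+|s'|)\,|s'-s|\lesssim(|s|+|s'|)K_{j\alpha}(u),\qquad\rho(s)\lesssim\|u\|_*|s|.$$
By (1), the $L^2(p)$ norm of $s'$ is at most a constant times that of $s$. Use the product rule
$$\Delta_j[\gamma_\alpha\rho(\Delta_\alpha u)](x)=\gamma_\alpha(x^j)(\rho(s')-\rho(s))+\Delta_j\gamma_\alpha(x)\,\rho(s)$$
and the triangle inequality in $L^2(p)$ to obtain
$$\|\Delta_jR\|\lesssim\sum_\alpha|c_\alpha|\big(K_{j\alpha}(u)+\|u\|_*\tilde K_{j\alpha}\big)\|\Delta_\alpha u\|.$$
Now (6) and (5) give $\mathcal D(R)\lesssim\|u\|_*^2\mathcal D(u)$. By (b) and (c),
$$|\mathrm{Cov}(v,R)|\le B\sqrt{\mathcal D(v)\mathcal D(R)}\le C_0a_0\big(\mathcal D(v)+\sqrt{\mathcal D(v)\delta}\big).$$
The constant $C_0$ depends only on $q$ and $B$, since its derivation used only $\|u\|_*\le1$. Fix $a_0=\min\{1,1/(4BC_0)\}$.

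By (b) and (5), $\mathcal E(v,u)=\mathcal E(v,v)+\mathcal E(v,w)\ge\mathcal D(v)/B-C\sqrt{\mathcal D(v)\delta}$. Then (4) gives
$$\tfrac12\langle\nabla E(\theta),\theta-\theta^\circ\rangle=\mathrm{Cov}(v,\mathsf L)\ge\tfrac3{4B}\mathcal D(v)-C\sqrt{\mathcal D(v)\delta}.$$
Young's inequality completes the proof. ∎

## B. Convergence Inside the Basin

**Proof of Theorem 1 and Corollary 1.** Let $y_t=\mathbb E\|\theta_t-\theta^\circ\|^2$ and $z_t=\mathbb E\,\mathcal D_{\theta_t}(f_{\theta_t}-f_{\theta^\circ})$. Euclidean projection is nonexpansive, so Lemmas 2 and 3 give
$$y_{t+1}\le y_t-2\eta z_t/B+C\eta\delta+C\eta^2d\sigma(z_t+\delta).$$
For $\eta=c/(d\sigma)$ with $c$ small, this becomes
$$y_{t+1}\le y_t-\eta z_t/B+C\eta\delta.\tag{7}$$
Lemma 1 gives $z_t\ge y_t/\kappa^2$ and $y_0\le4B^2n$. Unrolling (7), we get
$$y_T\le4B^2n\,e^{-\eta T/(B\kappa^2)}+C\eta T\delta.$$
Summing (7) over $T\le t<2T$ gives $\frac1T\sum_tz_t\le By_T/(\eta T)+CB\delta$. The energy bound of Lemma 2 now proves the theorem.

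For the corollary, either bound the exponential by $1$ and use $\sigma\le n$, or take $T=\lceil Cd\sigma\kappa^2\log(n/\epsilon)\rceil$ and use $\sigma\le\kappa^2$. ∎

**Proof of Theorem 2.** We first bound the Hessian on $\Theta$. For a unit vector $\vartheta$, let $h=f_\vartheta$, so that $|h|\le\sqrt d$. The second derivative of $E$ along $\vartheta$ is
$$-2\,\mathrm{Cov}\Big(h,\sum_\alpha\gamma_\alpha\Delta_\alpha h\Big)+4\,\mathbb E\big[(h-\mathbb Eh)^2(\mathsf L-\mathbb E\mathsf L)\big].$$
Since $\sum_\alpha|\gamma_\alpha|\lesssim n$, this is at most $Cnd\le1/(2\eta)$ in absolute value.

Write $\theta=\theta_t$, and let $F$ be the objective in step 3. Smoothness, Young's inequality and $P_t\succeq I$ give
$$E(\theta_{t+1})\le E(\theta)+F(\theta_{t+1})+\eta\|g_t-\nabla E(\theta)\|^2.$$
Put $\beta=\eta/(B\omega\kappa^2)\le1$. The point $\theta-\beta(\theta-\theta^\circ)$ lies in $\Theta$, so
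$$F(\theta_{t+1})\le-\beta\langle g_t,\theta-\theta^\circ\rangle+\frac{\beta^2\omega}{2\eta}\|\theta-\theta^\circ\|^2.$$
By Lemmas 1 and 3, the conditional expectation of the right side is at most $-\beta\mathcal D(v)/(2B)+C\beta\delta$. By Lemma 2 and the choice of $m$, the noise term has conditional expectation at most $\beta(\mathcal D(v)+\delta)/(4B)$. Lemma 2 also gives $\mathcal D(v)\ge c(E(\theta)-E_0)-\delta$. Hence
$$\mathbb E[E(\theta_{t+1})-E_0\mid\theta_t]\le(1-c\beta)(E(\theta_t)-E_0)+C\beta\delta.$$
Unroll this from $E(\theta_0)-E_0\lesssim n$. ∎

## C. Weak Coupling

Here constants depend only on $q$. Let $J_1\le1/4$ be a sufficiently small constant, and put $J_0=J_1/2$. We may assume $J>0$, as $J=0$ gives $f^\star=0$ and only Step 3 is then needed.

**Proof of Theorem 3.**

*Step 1: a positive eigenfunction.* For complex-valued $h$, define
$$[h]=\sum_S|\hat h_S|,\quad[h]_j=\sum_{S\ni j}|\hat h_S|,\quad[h]_{ij}=\sum_{S\ni i,j}|\hat h_S|,\quad\|h\|_\#=\max_j\sum_i[h]_{ij}.$$
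Then $\|h\|_*\le\|h\|_\#$ and $\Theta=\{\theta:\|f_\theta\|_\#\le J_1\}$. Multiplying out monomials shows that $[hh']\le[h][h']$ and $[hh']_j\le[h]_j[h']+[h][h']_j$. It follows that $[e^h]_j\le e^{[h]}[h]_j$. Also, $[\Delta_\alpha h]\le2q\|h\|_\#$ and $[\Delta_\alpha h]_j\le2\sum_{i\in A_\alpha}[h]_{ij}$.

For $z\in\mathbb C$, the local energy of $e^f$ under $-\sum_iX_i+zW$ equals $-n+2\sum_S|S|\hat f_S\chi_S+\Psi_z(f)$, where
$$\Psi_z(f)=-\sum_i(e^{\Delta_if}-1-\Delta_if)+z\sum_{\alpha\in W}c_\alpha\chi_{U_\alpha}e^{\Delta_\alpha f}.$$
So the local energy is constant if $f$ is a fixed point of
$$\Phi_z(f)=-\sum_{S\ne\emptyset}\frac{\widehat{\Psi_z(f)}_S}{2|S|}\,\chi_S.$$

Suppose that $|z|J\le J_1$ and $\|f\|_\#\le J_1$. The derivative of $\Psi_z$ at $f$ along $h$ is $\sum_\alpha F_\alpha\Delta_\alpha h$. Here $F_\alpha=1-e^{\Delta_if}$ for the field term at $i$, and $F_\alpha=zc_\alpha\chi_{U_\alpha}e^{\Delta_\alpha f}$ for $\alpha\in W$. The rules above give, for all $i$ and $j$,
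$$\sum_{\alpha:\,i\in A_\alpha}[F_\alpha]\lesssim J_1,\qquad\sum_\alpha[F_\alpha]_j\lesssim J_1.$$
By the product rule, $[\sum_\alpha F_\alpha\Delta_\alpha h]_j\lesssim J_1\|h\|_\#$. The factor $1/|S|$ in $\Phi_z$ cancels the weight $|S|$ in $\|\cdot\|_\#$. So, for small $J_1$, the map $\Phi_z$ is $\frac12$-Lipschitz on the ball $\{\hat f_\emptyset=0,\ \|f\|_\#\le J_1\}$.

Since $\|\Phi_z(0)\|_\#\le J_1/2$, it maps this ball to itself and has a unique fixed point $f(z)$ there. Set $f^\star=f(1)$, which is real.

*Step 2: approximation.* The map $z\mapsto f(z)$ is a uniform limit of holomorphic iterates, and $f(0)=0$. Thus $f(z)=\sum_{l\ge1}z^lf_l$ for $|z|<J_1/J$. Cauchy's estimate gives $\|f_l\|_\#\le J_1(J/J_1)^l\le J_12^{-l}$.

We claim that the monomials of $f_l$ lie in $\mathcal S_l$. The coefficient of $z^l$ in $\Psi_z(f(z))$ is a combination of products of two types:

- $\Delta_if_{l_1}\cdots\Delta_if_{l_p}$, with $p\ge2$ and $l_1+\dots+l_p=l$;
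- $\chi_{U_\alpha}\Delta_\alpha f_{l_1}\cdots\Delta_\alpha f_{l_p}$, with $p\ge0$ and $l_1+\dots+l_p=l-1$.

Every monomial of $\Delta_Ah$ is a monomial of $h$ that meets $A$. In the first type, the connected families given by induction all cover $i$, so their union is connected. In the second type they all meet $Q_\alpha$, and we add $Q_\alpha$ to their union. This proves the claim.

If $\mathcal S\supseteq\mathcal S_r$, then $\sum_{l\le r}f_l$ therefore equals $f_\theta$ for some $\theta\in\Theta$, and $\|f_\theta-f^\star\|_*\le2^{-r}$. Hence $\delta\le n4^{-r}$. If the ansatz represents $f^\star$, then $\|f^\star\|_\#\le J_1$ gives $\delta=0$.

*Step 3: Assumption A.* Let $f$ be real with $\|f\|_*\le J_1$. Given the other spins, $x_i=1$ with probability $(1+\tanh(2\partial_if))/2$. Flipping $x_j$ changes this probability by at most $2M_{ij}(f)$. So Glauber dynamics satisfies the hypothesis of Lemma 7 with $\lambda=(1-2J_1)/n$. The conditional variance of $h$ in $x_i$ is at most $(\partial_ih)^2$, so $\mathrm{Var}_f(h)\le2\mathcal D_f(h)$.

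Separating the field terms and using (5) for the others, whose weight at each site is at most $J$, we get
$$\mathcal E_f(h,h)\ge(2e^{-2J_1}-CJ)\,\mathcal D_f(h)\ge\mathcal D_f(h).$$
This proves (a) and (b). Condition (c) holds once $2J_1\le a_0(q,2)$.

It remains to identify the ground state. Let $\psi\propto e^{f^\star}$ be normalized, with eigenvalue $E^\star$. The symmetry used for (4) gives, for every $h$,
$$\langle h\psi,(H-E^\star)h\psi\rangle=\mathcal E_{f^\star}(h,h)\ge\tfrac12\mathrm{Var}_{f^\star}(h).$$
Every real vector has the form $h\psi$, and $\mathrm{Var}_{f^\star}(h)$ is the squared norm of its component orthogonal to $\psi$. So $\psi$ is the unique ground state, and the gap is at least $1/2$. ∎

**Proof of Corollary 2.** The ansatz $\mathcal S_r$ has $k\le qr$ and $d\le n^{qr}$. With bounded degree, only $e^{O(r)}$ connected families of at most $r$ supports cover a given site, so $b\le e^{O(r)}$. In all cases $d\le nb$.

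Choose $r$ so that $Cn4^{-r}$ is at most half the target error. The first bound of Corollary 1, with Remark 1, gives the running times. The second bound gives the sample counts in items 2 and 3. ∎

## D. Ferromagnets

Here constants depend only on $D$, $\bar J$ and $\xi$. Let $\Lambda(i,l)$ be the ball of radius $l$ around $i$. By the Perron–Frobenius theorem, $H_s$ has a unique ground state $e^{f_s^\star}$. Write $p_s^\star$ for its Born distribution.

By the Trotter formula, the normalized diagonal of $e^{-\beta H_s}$ is a limit of one-slice marginals of zero-field ferromagnetic Ising models. As $\beta\to\infty$, it tends to the strictly positive distribution $p_s^\star$. The inequalities of Lemma 8 pass to these limits. So, after conditioning $p_s^\star$ on any spins other than $i$ and $j$,
$$0\le\mathrm{Cov}(x_i,x_j)\le G(i,j).\tag{8}$$
Moreover, conditional laws of $p_s^\star$ are stochastically increasing in the conditioned spins.

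**Lemma 4 (quasi-locality).** *There are $C_1,c_1>0$ with the following property. Let $\mathcal K$ be the convex set of functions satisfying $M_{ij}(f)\le C_1e^{-c_1\mathrm{dist}(i,j)}$ for all $i,j$, which are also translation invariant if $\nu=n$. Then $f_s^\star\in\mathcal K$. For each $r\ge1$, the radius-$r$ ansatz contains some $f_s^\circ\in\mathcal K$ with $\|f_s^\circ-f_s^\star\|_*\lesssim e^{-cr}$.*

*Proof.* Write $f=f_s^\star$, and let $W(x)$ be the diagonal part of $H_s$. The eigenvalue equation reads $W-\sum_je^{\Delta_jf}=E_0$. Let $x$ maximize $\Delta_if$, with value $t\ge0$. For $j\ne i$,
$$\Delta_jf(x^i)-\Delta_jf(x)=\Delta_if(x^j)-\Delta_if(x)\le0.$$
Subtracting the equations at $x$ and $x^i$ therefore gives $e^t-e^{-t}\le W(x)-W(x^i)\le4D\bar J$. Thus $M_{ii}(f)\lesssim1$, and $p_s^\star$ has a constant floor.

Now condition on all spins except $i$ and $j$. The four conditional probabilities $\pi_{\pm\pm}$ are bounded below by a constant, and the conditional covariance equals $4\pi_{+-}\pi_{-+}(e^{8\partial_{\{i,j\}}f}-1)$. By (8), $M_{ij}(f)\lesssim G(i,j)$.

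To approximate $f$, we telescope as in Kozlov (1974). Order the sites and put
$$h_i(x)=(x_i-1)\,\partial_if(x_1,\dots,x_{i-1},1,\dots,1),$$
so that $f=f(1,\dots,1)+\sum_ih_i$. Let $h_i^l$ be $h_i$ with the spins outside $\Lambda(i,l)$ set to $1$. Take $f_s^\circ=\sum_ih_i^r$, with its constant term removed.

Up to a constant, $f-f_s^\circ=\sum_i\sum_{l\ge r}(h_i^{l+1}-h_i^l)$. By (2), each summand has sup norm $\lesssim e^{-cl}$, and it depends only on $\Lambda(i,l+1)$. It contributes to $M_{jj'}$ only if this ball contains both $j$ and $j'$. That requires $\mathrm{dist}(j,j')\le2l+2$ and leaves at most $(2l+3)^D$ choices of $i$. Summing over $l$ and decreasing $c$, we get
$$M_{jj'}(f-f_s^\circ)\lesssim e^{-c(r+\mathrm{dist}(j,j'))}.$$
If $\nu=n$, then $f$ is translation invariant by uniqueness, and averaging $f_s^\circ$ over translations preserves this bound. All the claims follow. ∎

On $\mathcal K$ we have $\|f\|_*\lesssim1$, so the floor (1) holds with a constant.

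**Lemma 5 (low energy implies closeness).** *For every $a>0$ there is $\epsilon_0>0$, depending only on $a,D,\bar J,\xi$, with the following property. If $f\in\mathcal K$ and $e^f$ has energy error at most $\epsilon_0\nu$ for $H_s$, then $\|f-f_s^\star\|_*\le a$.*

*Proof.* Let $u=f-f_s^\star$. By (4), the energy error is $\sum_i\mathbb E_f[e^{\Delta_if}\rho(\Delta_iu)]$. This is $\gtrsim\mathcal D_f(u)$, because $\rho(t)\gtrsim t^2$ on bounded intervals. Hence $\mathbb E_f[(\partial_iu)^2]\lesssim\epsilon_0$ for every $i$, where we use translation invariance if $\nu=n$.

Let $x$ maximize $|\partial_iu|$, and let $l\ge1$. Every $y$ that agrees with $x$ on $\Lambda(i,l)$ satisfies $|\partial_iu(y)|\ge M_{ii}(u)-Ce^{-cl}$. By the floor, these $y$ have total probability at least $e^{-Cl^D}$. Therefore
$$M_{ii}(u)\lesssim e^{-cl}+e^{Cl^D}\sqrt{\epsilon_0}.$$
Since $M_{ij}\le M_{ii}$, we also have $\mu_i(u)\lesssim l^DM_{ii}(u)+e^{-cl}$. Choose $l$ large, and then $\epsilon_0$ small. ∎

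**Lemma 6 (stable Poincaré inequality).** *There is a constant $a_1>0$ such that $\mathrm{Var}_f(h)\lesssim\mathcal D_f(h)$ for all $h$, whenever $f\in\mathcal K$ and $\|f-f_s^\star\|_*\le a_1$.*

*Proof.* We use block dynamics, as in Dyer et al. (2004). Let $l$ be a constant chosen below, and put $V=(2l+1)^D$. By the floor, a conditional law on at most $V$ sites is within a factor $e^{CV}$ of the uniform law. The uniform law satisfies the inequality with constant $1$, so the conditional law satisfies it with constant $e^{2CV}$. This settles the case $L\le2l+1$.

Otherwise, consider the chain that resamples a uniformly chosen block $\Lambda_z=\Lambda(z,l)$. Take two configurations that differ only at $j$. Each of the $V$ blocks containing $j$ removes the disagreement. For $j\notin\Lambda_z$, let $w_z(f)$ be the Wasserstein distance, in the Hamming metric, between the two conditional laws on $\Lambda_z$. We show that $\sum_zw_z(f)\le V/2$.

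For $f_s^\star$, the monotone coupling, (8) and the floor give $w_z(f_s^\star)\lesssim\sum_{i\in\Lambda_z}G(i,j)$. At most $D\,\mathrm{dist}(i,j)V/(2l+1)$ blocks contain $i$ but not $j$. By (2), $\sum_zw_z(f_s^\star)\lesssim V/l$.

There are $O(V)$ blocks that meet $\Lambda(j,l)$. On any block, the conditional laws of $p_f$ and $p_s^\star$ differ by $O(Va_1)$ in total variation. So for these blocks we use $w_z(f)\le w_z(f_s^\star)+CV^2a_1$.

For each remaining block, the log-ratio of the two conditional laws of $p_f$ has oscillation at most $8\sum_{i\in\Lambda_z}M_{ij}(f)$. Hence $w_z(f)\lesssim V\sum_{i\in\Lambda_z}M_{ij}(f)$. Since $f\in\mathcal K$ and each site lies in $V$ blocks, these blocks contribute $O(V^2e^{-cl})$ in total.

Altogether,
$$\sum_zw_z(f)\lesssim V/l+V^2e^{-cl}+V^3a_1.$$
Choosing $l$ large and then $a_1$ small makes the sum at most $V/2$. Lemma 7 now applies with $\lambda=V/(2n)$. The inequality within each block, proved in the first paragraph, completes the proof. ∎

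**Proof of Theorem 4.** For $f\in\mathcal K$, the floor gives $\mathcal E_f(h,h)=2\sum_i\mathbb E_f[e^{\Delta_if}(\partial_ih)^2]\gtrsim\mathcal D_f(h)$. Together with Lemma 6, this yields a constant $B\ge2D\bar J$ such that (a) and (b) hold for all $f\in\mathcal K$ within $a_1$ of $f_s^\star$.

Put $a=\min\{a_1,a_0(2,B)\}/3$, and take $\epsilon_0$ from Lemma 5. Set
$$N=1+\lceil4D\bar Jn/(\epsilon_0\nu)\rceil,\qquad\epsilon'=\min\{\epsilon,\epsilon_0\nu/2\},\qquad r=\lceil C\log(2n/\epsilon)\rceil.$$
Then $N\lesssim n/\epsilon$ and $\epsilon'\gtrsim\epsilon$. Given the previous output $\hat\theta$, the next stage uses
$$\Theta=\{\theta:\ f_\theta\in\mathcal K,\ \|f_\theta-f_{\hat\theta}\|_*\le2a\}.$$

Call a stage *successful* if its output has energy error at most $\epsilon'$. The initial point $0$ is the exact ground state of $H_0$. Suppose that $\hat\theta$ has error at most $\epsilon'$ for $H_{s-1/N}$. Passing to $H_s$ changes this error by at most $2D\bar Jn/N\le\epsilon_0\nu/2$. So Lemma 5 gives $\|f_{\hat\theta}-f_s^\star\|_*\le a$.

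Every point of $\Theta$ is then within $3a$ of $f_s^\star$, and Assumption A holds. If the constant in $r$ is large enough, Lemma 4 puts $f_s^\circ$ in $\Theta$ and gives $\delta\lesssim ne^{-cr}$. By Corollary 1, the stage reaches expected error $\epsilon'/(10N)$ with $O(dn^2N/\epsilon')$ samples. Markov's inequality and a union bound show that all stages succeed with probability at least $9/10$.

Since $d\le n2^{(2r+1)^D}$, the total number of samples is
$$O(dn^2N^2/\epsilon')=O\big(dn(n/\epsilon)^3\big)\le n^2\exp\big(C\log^D(2n/\epsilon)\big).$$
Each $\partial_{\{i,j\}}f_\theta$ depends only on $\Lambda(i,2r)$ and vanishes unless $j$ lies in that ball. With auxiliary variables for the $M_{ij}$, the set $\Theta$ is thus described by $ne^{O(r^D)}$ linear constraints. Remark 1, applied up to the first unsuccessful stage, gives the time bound. A slightly smaller target error absorbs the sampling error. ∎

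## E. Technical Lemmas

**Lemma 7 (Levin & Peres, 2017, Theorems 13.1 and 14.6).** *Let $p$ be a positive distribution on $\{\pm1\}^n$. Consider the chain that chooses one of $n$ blocks $\Lambda_z$ uniformly and resamples it from its conditional law. Suppose that, from any two configurations at Hamming distance $1$, one step can be coupled with expected distance at most $1-\lambda$. Then the spectral gap is at least $\lambda$, that is,*
$$\mathrm{Var}_p(h)\le\frac1{\lambda n}\sum_z\mathbb E_p\big[\mathrm{Var}_p(h\mid x_{\Lambda_z^c})\big].$$

**Lemma 8 (correlation inequalities).** *Consider an Ising model on a finite graph with nonnegative couplings.*

1. *(FKG.) Under any conditioning of spins, covariances between spins are nonnegative. The conditional law is stochastically increasing in the conditioned values.*
2. *(Griffiths.) At zero field, $\mathbb E[x_ix_j]$ is nondecreasing in every coupling.*
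3. *(Ding et al., 2023.) Under arbitrary external fields, and hence under any conditioning of spins, $\mathrm{Cov}(x_i,x_j)$ is at most the zero-field value of $\mathbb E[x_ix_j]$.*
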